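# Minimax Factor Volatility Estimation and the Angle Between Price and Noise Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating the integrated factor volatilities in the model of Bollerslev, Meddahi, and Nyawa (2019), where efficient prices and microstructure noise have separate factor structures. We assume $n$ synchronous observations on $p\ge\sqrt n$ assets, a strict factor model with known numbers of factors, bounded volatilities without leverage, and serially independent noise with four moments. The rate depends on the sine $\theta$ of the smallest angle between the two loading spaces. With pervasive noise factors, the known rate $n^{-1/4}$ can be improved if and only if $\theta\gg p^{-1/4}n^{-1/8}$. The noise-free rate $n^{-1/2}$ is reached when $\theta$ is bounded away from zero and $p\ge n$. For small angles, not knowing the loadings can cost a power of $n$. The lower bound also covers weak noise factors, and a single estimator attains it without knowing the angle or the strength of those factors.

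**Keywords:** Factor volatility; common microstructure noise; minimax lower bound; adaptive estimation; high-frequency data.

**JEL Classification:** C13, C38, C58.

## 1 Introduction

We study how precisely systematic risk can be measured from a large panel of noisy intraday prices. Bollerslev, Meddahi, and Nyawa (2019, henceforth BMN) estimate the integrated volatilities of the latent factors at the rate $n^{-1/4}$ (their Lemma 3.1). This is the optimal rate for one noisy asset (Gloter and Jacod, 2001), but it need not be optimal in their model. Averaging across assets removes idiosyncratic noise. It does not remove the common noise that distinguishes the BMN model, but long-short positions can, if the price and noise loadings differ by enough. We find out how much is enough.

To fix notation, let the observed $p$-vector of log-prices be

$$X_j=X^*_{j/n}+\gamma\,c\,g_j+\eta_j,\qquad dX_t^*=b\,dF_t+dE_t,\qquad j=1,\dots,n. \tag{1}$$

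There are $K$ price factors $F$ and $K'$ noise factors $g$, with unknown loadings $b$ and $c$. The number $\gamma\in[0,1]$ is the strength of the common noise, and $\gamma=1$ is the pervasive case. Let $\theta$ be the sine of the smallest angle between the column spaces of $b$ and $c$. For $p\ge\sqrt n$, and under the assumptions of Section 2.1, we prove that the minimax rate for each factor volatility is

$$\rho=\Big(\frac qn\Big)^{1/4},\qquad q=\frac1n+\frac1p+\min\Big\{\gamma^2,\ \frac1{p\theta^2}+\frac1{p\theta^4\sqrt n}+\frac1{p\theta^4n\gamma^2}\Big\}, \tag{2}$$

with the convention $1/0=\infty$.

The number $q$ can be read as the smallest one-period return variance of a feasible portfolio with unit factor exposure. An investor may accept the common noise, at a cost $\gamma^2$, or hedge it. With known loadings, the hedge brings idiosyncratic noise of variance $1/(p\theta^2)$. If each loading is estimated with squared error $\epsilon^2$, this becomes $(\theta^2+\epsilon^2)/(p\theta^4)$. The last two terms in (2) correspond to $\epsilon^2=n^{-1/2}$ for $b$ and $\epsilon^2=1/(n\gamma^2)$ for $c$. Our lower bound shows that no estimator avoids these costs, whether or not it forms portfolios.

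Without noise, large high-frequency factor models are studied by Aït-Sahalia and Xiu (2017) and by Kong (2018), who obtains the rate $n^{-1/2}$ when $p\gtrsim\sqrt n$. With noise, the bounds of Fan and Kim (2018), Dai, Lu, and Xiu (2019) and BMN are no faster than $n^{-1/4}$. Li, Chen, and Linton (2026) work with the dual factor structure and prove uniform consistency for estimators of both sets of factors and their common components.

The closest efficiency result is due to Bibinger, Hautsch, Malec, and Reiß (2014). For fixed $p$ and cross-sectionally independent noise, they show that perfectly correlated assets reduce the asymptotic variance by a factor $\sqrt p$. This anticipates the term $1/p$ in (2). To our knowledge, the dependence of the optimal rate on the angle, and the two terms due to unknown loadings, are new.

Several of our tools are borrowed. Our basic statistic is the estimator of Zhou (1996) applied to block averages, in the spirit of Jacod, Li, Mykland, Podolskij, and Vetter (2009). Minimum-risk mimicking portfolios appear in Lehmann and Modest (1988), and loadings estimated on separate subsamples in Anatolyev and Mikusheva (2022). A ratio of the form $(\theta^2+\epsilon^2)/\theta^4$ is familiar from high-dimensional classification (Fan and Fan, 2008). Ndaoud (2022) shows it to be unavoidable in Gaussian mixtures by placing a Gaussian prior on the unknown direction. We combine such a prior with a coupling that moves high-frequency variation between a price factor and a noise factor while preserving their sum.

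Section 2 gives the assumptions and defines the estimator. Section 3 states the upper and lower bounds and compares them with the rate for known loadings. Section 4 concludes. All proofs are in the Appendix.

## 2 Theoretical setup

### 2.1 The benchmark model

Fix $K,K'\ge1$ and a constant $\kappa\ge1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $i$th rows of $b$ and $c$, taken as column vectors, are $b_i$ and $c_i$.

**Assumption 1.** $dF_t=\sigma_{ft}\,dB^F_t$ and $dE_{it}=\sigma_{\varepsilon it}\,dB^E_{it}$, where:

- $B^F,B^E_1,\dots,B^E_p$ are independent standard Brownian motions;
- the volatility processes are independent of these Brownian motions;
- $\kappa^{-1}I_K\preceq\sigma_{ft}\sigma_{ft}'\preceq\kappa I_K$ and $\sigma^2_{\varepsilon it}\le\kappa$.

**Assumption 2.** The vectors $g_j$ and the scalars $\eta_{ij}$ are centered, mutually independent, and independent of the processes in Assumption 1. Moreover:

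- $\mathbb E g_jg_j'\succeq\kappa^{-1}I_{K'}$ and $\mathbb E|g_j|^4\le\kappa^2$;
- $\mathbb E\eta_{ij}^2\ge\kappa^{-1}$ and $\mathbb E\eta_{ij}^4\le\kappa^2$.

**Assumption 3.** The loadings are constant and nonrandom, and:

- $b'b/p=I_K$ and $c'c/p=I_{K'}$;
- $|b_i|+\gamma|c_i|\le\kappa$ for all $i$;
- $\|b'c/p\|^2\le1-\theta^2$.

Let $\mathcal P(\gamma,\theta)$ be the set of models (1) that satisfy these assumptions for given $n$, $p$ and $\gamma,\theta\in[0,1]$. The last condition says that the sine of the smallest angle is at least $\theta$, so it is vacuous when $\theta=0$. The volatilities need no smoothness, and the noise need not be Gaussian or identically distributed.

The integrated covolatility matrix is

$$\Sigma=bVb'+\Sigma^\varepsilon,\qquad V=\int_0^1\sigma_{ft}\sigma_{ft}'\,dt,$$

where $\Sigma^\varepsilon$ is diagonal. Our targets are the eigenvalues $\lambda_1\ge\dots\ge\lambda_K$ of $V$. When the factors are uncorrelated, as in BMN, these are their integrated volatilities. In general they are within $\kappa/p$ of the $K$ leading eigenvalues of $\Sigma/p$.

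All $O_p$ statements refer to an arbitrary sequence of models with $n\to\infty$ and $p\ge\sqrt n$, along which $\gamma$ and $\theta$ may vary. We call a random square matrix *well conditioned* if it is invertible with probability tending to one and both it and its inverse are $O_p(1)$.

### 2.2 Estimation methodology

A *segment* is a set $J=\{j_0,\dots,j_1\}$ of at least $n/7$ consecutive indices. Its time span is $((j_0-1)/n,\,j_1/n]$, and $V_J$ and $\Sigma^\varepsilon_J$ denote integrals over that span.

For $4\le L\le|J|$, cut $J$ into $L$ consecutive blocks whose sizes differ by at most one. For vector series $S$ and $T$ with block means $\bar S_r$ and $\bar T_r$, define

$$[S,T]_{J,L}=\frac12\sum_{r=2}^{L-2}\Big\{(\bar S_{r+1}-\bar S_r)(\bar T_{r+2}-\bar T_{r-1})'+(\bar S_{r+2}-\bar S_{r-1})(\bar T_{r+1}-\bar T_r)'\Big\}. \tag{3}$$

The two differences in each product use disjoint blocks, so the noise causes no bias. Let $\hat\Omega_J$ be the average of $(X_{j+1}-X_j)(X_{j+1}-X_j)'$ over the $\lfloor|J|/2\rfloor$ disjoint pairs in $J$ that start at $j=j_0,j_0+2,\dots$

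Put $m=\lfloor\sqrt n\rfloor$ and divide the day into six consecutive segments $J_1,\dots,J_6$ whose sizes differ by at most one. We estimate, in turn:

- portfolios that mimic the factors and carry little noise;
- the idiosyncratic volatilities;
- the systematic covolatility of the portfolios;
- the scale and rotation that link the portfolios to the factors.

#### 2.2.1 Estimation of the mimicking portfolios

Let $\hat b_1$ be $\sqrt p$ times the matrix of the $K$ leading orthonormal eigenvectors of $[X,X]_{J_1,m}$. Let $\hat c_1$ be $\sqrt p$ times the matrix of the $K'$ leading orthonormal eigenvectors of $\hat\Omega_{J_1}$. Denote by $\mathcal W_1$ the span of the columns of $\hat b_1$ and $\hat c_1$.

We do not make the portfolios orthogonal to $\hat c_1$, because the error in $\hat c_1$ may be much larger than the angle. We use a fresh segment to search within $\mathcal W_1$. With $\beta_1=[X,X]_{J_2,m}\hat b_1/p$, let the $p\times K$ matrix $w_1$ solve

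$$\min_w\ \operatorname{tr}(w'\hat\Omega_{J_2}w)\quad\text{subject to}\quad w'\beta_1=I_K,\quad\text{columns of }w\text{ in }\mathcal W_1. \tag{4}$$

Record the variance achieved,

$$\hat q_1=\min\Big\{1,\ \operatorname{tr}(w_1'\hat\Omega_{J_2}w_1)+\frac1n+\frac1p\Big\}.$$

Define $\hat b_2$, $w_2$ and $\hat q_2$ in the same way from $(J_4,J_5)$.

The natural norm for a portfolio $y\in\mathbb R^p$ is given by

$$\|y\|_*^2=|y|^2+\gamma^2|c'y|^2+|b'y|^2/n.$$

For a matrix, we sum this expression over the columns.

**Lemma 2.1.** *Under Assumptions 1–3 and $p\ge\sqrt n$, for $a=1,2$:*

- *$b'\hat b_a/p$ and $A_a=w_a'b$ are well conditioned;*
- *$\hat q_a=O_p(q)$ and $\|w_a\|_*^2/\hat q_a=O_p(1)$.*

Proof: See Appendix A.2.

#### 2.2.2 Estimation of $\Sigma^\varepsilon$

Each set of portfolios is applied to the opposite half of the day. Put $H_1=J_4\cup J_5\cup J_6$ and $H_2=J_1\cup J_2\cup J_3$. With $S_a=[X,X]_{H_a,m}$, let $\hat\Sigma_a^\varepsilon$ be the diagonal part of

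$$S_a-S_a\hat b_a(\hat b_a'S_a\hat b_a)^{-1}\hat b_a'S_a. \tag{5}$$

As in BMN, these are residual variances from regressions on the principal components.

#### 2.2.3 Estimation of $A_aV_{H_a}A_a'$

Portfolios with little noise can be sampled finely. Set

$$Q_a=w_a'\big([X,X]_{H_a,R_a}-\hat\Sigma_a^\varepsilon\big)w_a,\qquad R_a=\Big\lfloor\tfrac13\sqrt{n/\hat q_a}\Big\rfloor. \tag{6}$$

The correction is needed because the hedge may take large long and short positions.

#### 2.2.4 Estimation of the rotation

The exposures $A_a$ must also be accounted for with error $\rho$. This calls for loadings estimated on a coarser grid, where the common noise is weaker. Set

$$v_1=[X,X]_{J_3,L}\,\hat b_1/p,\qquad v_2=[X,X]_{J_6,L}\,\hat b_1/p,\qquad L=\big\lfloor\sqrt{n\hat q}\big\rfloor+2K+2, \tag{7}$$

where $\hat q=\max(\hat q_1,\hat q_2)$. A better hedge thus moves $R_a$ above the usual order $\sqrt n$ and moves $L$ below it.

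#### 2.2.5 The combined estimator

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_K$ be the ordered real parts of the eigenvalues of

$$\hat M=\Big\{\sum_{a=1}^2(w_a'v_1)^{-1}Q_a(v_2'w_a)^{-1}\Big\}\frac{v_2'v_1}{p}. \tag{8}$$

If any step is undefined, set all $\hat\lambda_k=0$. The estimator uses $K$ and $K'$, but not $\theta$, $\gamma$ or $\kappa$.

## 3 Optimal rates

### 3.1 Convergence rates

The following lemma collects the rates for the separate components.

**Lemma 3.1.** *Under Assumptions 1–3 and $p\ge\sqrt n$, for $a,s\in\{1,2\}$:*

- *$w_a'(\hat\Sigma_a^\varepsilon-\Sigma^\varepsilon_{H_a})w_a=O_p(qn^{-1/4})$;*
- *$Q_a=A_aV_{H_a}A_a'+O_p(\rho)$;*
- *there are well conditioned matrices $B_1,B_2$ such that $w_a'v_s=A_aB_s+O_p(\rho)$ and $v_2'v_1/p=B_2'B_1+O_p(\rho)$.*

Proof: See Appendix A.3.

The unknown matrices cancel in (8), up to a similarity transformation. This gives the upper bound.

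**Theorem 3.1.** *For every $\alpha>0$ there are $C$ and $n_0$, depending only on $(\alpha,K,K',\kappa)$, such that for all $n\ge n_0$, $p\ge\sqrt n$ and $\gamma,\theta\in[0,1]$,*

$$\sup_{\mathcal P(\gamma,\theta)}\mathbb P\Big(\max_k|\hat\lambda_k-\lambda_k|>C\rho\Big)\le\alpha .$$

Proof: See Appendix A.4.

### 3.2 The lower bound

No estimator has a faster rate, even if it is told $\gamma$ and $\theta$.

**Theorem 3.2.** *Let $\kappa$ exceed a constant that depends only on $K$ and $K'$. There are $c_0>0$ and $n_0$ such that for all $n\ge n_0$, $p\ge\sqrt n$, $\gamma,\theta\in[0,1]$ and $k\le K$,*

$$\inf_{\tilde\lambda}\ \sup_{\mathcal P(\gamma,\theta)}\mathbb P\big(|\tilde\lambda-\lambda_k|\ge c_0\rho\big)\ge\frac13,$$

*where the infimum is over all estimators.*

Proof: See Appendix A.5.

The proof uses only independent factors, constant volatilities and Gaussian noise. The bound therefore also holds in any larger class, including classes with leverage or jumps.

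### 3.3 Comparison with known loadings

To isolate the cost of learning the hedge, define

$$\rho_0=\Big(\frac{q_0}n\Big)^{1/4},\qquad q_0=\frac1n+\frac1p+\min\Big\{\gamma^2,\frac1{p\theta^2}\Big\}.$$

**Theorem 3.3.** *Under the conditions of Theorem 3.2, suppose that estimators may use $b$, $c$, $\gamma$ and $\theta$. Then the minimax rate is $\rho_0$: the bound of Theorem 3.1 holds with $\rho_0$ for some estimator, and the bound of Theorem 3.2 holds with $\rho_0$ for all estimators.*

Proof: See Appendices A.4 and A.5.

**Table 1.** Minimax rates with pervasive common noise ($\gamma=1$, $p\ge\sqrt n$).

| Angle | Unknown loadings | Known loadings |
|---|---|---|
| $\theta\le p^{-1/2}$ | $n^{-1/4}$ | $n^{-1/4}$ |
| $p^{-1/2}\le\theta\le p^{-1/4}n^{-1/8}$ | $n^{-1/4}$ | $\theta^{-1/2}(np)^{-1/4}$ |
| $p^{-1/4}n^{-1/8}\le\theta\le n^{-1/4}$ | $\theta^{-1}p^{-1/4}n^{-3/8}$ | $\theta^{-1/2}(np)^{-1/4}$ |
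| $n^{-1/4}\le\theta\le1$ | $\theta^{-1/2}(np)^{-1/4}$ | $\theta^{-1/2}(np)^{-1/4}$ |

Note: An entry smaller than $n^{-1/2}$ is to be replaced by $n^{-1/2}$.

Table 1 shows that the BMN rate can be improved exactly when $\theta p^{1/4}n^{1/8}\to\infty$. For $\theta$ bounded away from zero, the optimal rate is $n^{-1/2}+(np)^{-1/4}$. Noise of order one then costs nothing in rate once $p\ge n$.

In the third row, the angle is smaller than the usual error $n^{-1/4}$ in an individual price loading. The cross-section as a whole still yields a faster rate. In the two middle rows, however, knowing the loadings can be worth a power of $n$. For $p=n$ and $\theta=n^{-3/8}$, the two rates are $n^{-1/4}$ and $n^{-5/16}$. For $p=n^{5/2}$ and $\theta=n^{-3/4}$, they are $n^{-1/4}$ and $n^{-1/2}$.

The last term in (2) matters only for weak noise factors. When $\gamma^2<n^{-1/2}$, the noise loadings are harder to learn than the price loadings.

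## 4 Conclusion

In the BMN model with synchronous data, $p\ge\sqrt n$ and Assumptions 1–3, formula (2) is the minimax rate for the factor volatilities. It ranges from $n^{-1/4}$ to $n^{-1/2}$, and one estimator attains it for every angle and noise strength.

The results concern the $K$ factor volatilities and do not improve the Frobenius rate for the whole matrix. The upper bound uses the absence of leverage, mainly to make different parts of the day independent. The estimator is built to attain a rate, and we make no claim about its constant or its finite-sample performance.

## References

Aït-Sahalia, Y., Xiu, D., 2017. Using principal component analysis to estimate a high dimensional factor model with high-frequency data. Journal of Econometrics 201, 384–399.

Anatolyev, S., Mikusheva, A., 2022. Factor models with many assets: Strong factors, weak factors, and the two-pass procedure. Journal of Econometrics 229, 103–126.

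Bibinger, M., Hautsch, N., Malec, P., Reiß, M., 2014. Estimating the quadratic covariation matrix from noisy observations: Local method of moments and efficiency. Annals of Statistics 42, 1312–1346.

Bollerslev, T., Meddahi, N., Nyawa, S., 2019. High-dimensional multivariate realized volatility estimation. Journal of Econometrics 212, 116–136.

Dai, C., Lu, K., Xiu, D., 2019. Knowing factors or factor loadings, or neither? Evaluating estimators of large covariance matrices with noisy and asynchronous data. Journal of Econometrics 208, 43–79.

Fan, J., Fan, Y., 2008. High-dimensional classification using features annealed independence rules. Annals of Statistics 36, 2605–2637.

Fan, J., Kim, D., 2018. Robust high-dimensional volatility matrix estimation for high-frequency factor model. Journal of the American Statistical Association 113, 1268–1283.

Gloter, A., Jacod, J., 2001. Diffusions with measurement errors. I. Local asymptotic normality. ESAIM: Probability and Statistics 5, 225–242.

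Jacod, J., Li, Y., Mykland, P. A., Podolskij, M., Vetter, M., 2009. Microstructure noise in the continuous case: The pre-averaging approach. Stochastic Processes and their Applications 119, 2249–2276.

Kong, X.-B., 2018. On the systematic and idiosyncratic volatility with large panel high-frequency data. Annals of Statistics 46, 1077–1108.

Latała, R., 2005. Some estimates of norms of random matrices. Proceedings of the American Mathematical Society 133, 1273–1282.

Lehmann, B. N., Modest, D. M., 1988. The empirical foundations of the arbitrage pricing theory. Journal of Financial Economics 21, 213–254.

Li, Y.-N., Chen, J., Linton, O., 2026. Estimation of common factors for microstructure noise and efficient price in a high-frequency dual factor model. Journal of Econometrics, article 105382.

Ndaoud, M., 2022. Sharp optimal recovery in the two component Gaussian mixture model. Annals of Statistics 50, 2096–2126.

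Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer.

Zhou, B., 1996. High-frequency data and volatility in foreign-exchange rates. Journal of Business and Economic Statistics 14, 45–52.

## Appendix

### A.1 Two preliminary bounds

The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $K$, $K'$ and $\kappa$. In A.1–A.4 we condition on the volatility paths, so that $F$ and $E$ are Gaussian with independent increments. Statistics from disjoint segments are then independent, because they use only price differences within a segment.

When weights or block numbers come from other segments, moment bounds are conditional on those segments. By the conditional Markov inequality, a conditional $L^1$ or $L^2$ bound of order $O_p(\delta)$ gives an error of order $O_p(\delta)$.

Write $\xi=E+\eta$ and $U=\gamma cg+\xi$. Then $X=bF+U$, up to a constant that cancels from every statistic.

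**Lemma A.1.** *Let $S_j=S^*_{j/n}+u_j$ and $T_j=T^*_{j/n}+\tilde u_j$ be scalar series. Suppose that $(S^*,T^*)$ is a continuous Gaussian martingale with spot variances at most $\sigma_S^2$ and $\sigma_T^2$. Suppose that the pairs $(u_j,\tilde u_j)$ are centered, independent over $j$ and independent of the martingale, with $L^4$ norms at most $\nu_S$ and $\nu_T$. Then*

$$\big\|[S,T]_{J,L}-\langle S^*,T^*\rangle_J\big\|_{L^2}\lesssim\frac1{\sqrt L}\Big(\sigma_S+\frac{L\nu_S}{\sqrt n}\Big)\Big(\sigma_T+\frac{L\nu_T}{\sqrt n}\Big),$$

*where $\langle S^*,T^*\rangle_J$ is the covariation over the span of $J$.*

*Proof.* Let $\pi_r(t)$ be the fraction of indices $j$ in block $r$ with $j/n\ge t$. The martingale parts of the two differences in (3) are stochastic integrals of $\phi_r=\pi_{r+1}-\pi_r$ and of $\pi_{r+2}-\pi_{r-1}$. The second function equals one wherever $\phi_r\ne0$. The noise parts of the two differences are independent and centered. Hence

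$$\mathbb E[S,T]_{J,L}=\int\sum_{r=2}^{L-2}\phi_r\,d\langle S^*,T^*\rangle=\int(\pi_{L-1}-\pi_2)\,d\langle S^*,T^*\rangle.$$

The integrand lies in $[0,1]$. It equals the indicator of the span of $J$ except on the first two and last two blocks. The bias is therefore $O(\sigma_S\sigma_T/L)$.

Blocks have size of order $n/L$, so each difference of block means of $S$ in (3) has $L^4$ norm $\lesssim\sigma_S/\sqrt L+\nu_S\sqrt{L/n}$. The same holds for $T$. Summands whose indices differ by at least four are independent. Summing their variances and covariances gives the bound. ∎

For a fixed $y\in\mathbb R^p$, the lemma applies to $y'X$ with

$$\sigma\lesssim|b'y|+|y|,\qquad \nu\lesssim|y|+\gamma|c'y|.$$

It applies to $y'U$ with $\sigma\lesssim|y|$ and the same $\nu$. Both $\sigma$ and $\nu$ are $\lesssim1$ for each coordinate of $F$, $g$, $\xi$ and $X$, for $y'\xi$ when $|y|=1$, and for $y'X$ when $|y|\le p^{-1/2}$. For two such series and $L=m$, the error is $O(n^{-1/4})$ in $L^2$.

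**Lemma A.2.** *Let $\mathcal W$ be a nonrandom subspace of dimension at most $K+K'$. With probability $1-O(1/n)$, $y'\hat\Omega_Jy\asymp\|y\|_*^2$ for all $y\in\mathcal W$.*

*Proof.* A one-period return $r$ satisfies $\mathbb E(y'r)^2\asymp\|y\|_*^2$ and $\mathbb E(y'r)^4\lesssim\|y\|_*^4$. The returns in $\hat\Omega_J$ are independent. In a basis of $\mathcal W$ that is orthonormal for $\|\cdot\|_*$, each entry of $\hat\Omega_J-\mathbb E\hat\Omega_J$ therefore has variance $O(1/n)$. Apply Chebyshev's inequality. ∎

### A.2 Proof of Lemma 2.1

The two cases are identical, so take $a=1$ and drop the index. Let $\Lambda=(b,c)$ and let $P$ be the orthogonal projection on its column space.

*Step 1: the price eigenvectors.* In this step all brackets are over $(J_1,m)$. Lemma A.1, applied entry by entry, gives

$$\|[X,X]-bV_{J_1}b'\|+\|[\xi,X]\|=O_p(pn^{-1/4}),$$

$$\|[F,X]-V_{J_1}b'\|+\|[g,X]\|+\|P[\xi,X]\|=O_p(\sqrt p\,n^{-1/4}).$$

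For the last term we used an orthonormal basis of the range of $P$. The contribution $\|\Sigma^\varepsilon_{J_1}\|\le\kappa$ is absorbed because $p\ge\sqrt n$.

By Weyl's inequality, the diagonal matrix $\hat D$ of the $K$ leading eigenvalues of $[X,X]/p$ is well conditioned. The eigenvector equation reads

$$\hat b=\big(b[F,X]+\gamma c[g,X]+[\xi,X]\big)\hat b\hat D^{-1}/p=:bT_{11}+cT_{21}+N_1.$$

Since $\|\hat b\hat D^{-1}/p\|=O_p(p^{-1/2})$, we obtain $T_{11}=O_p(1)$, $T_{21}=o_p(1)$ and

$$\|N_1\|^2/p=O_p(n^{-1/2}),\qquad\|PN_1\|=o_p(1). \tag{9}$$

The identity $\hat b'\hat b/p=I_K$ then gives $T_{11}'T_{11}=I_K+o_p(1)$. So $b'\hat b/p=T_{11}+o_p(1)$ is well conditioned.

*Step 2: the noise eigenvectors.* Suppose in this step that $d=(n\gamma^2)^{-1/2}+(p\gamma^2)^{-1/2}\to0$. Write $\hat\Omega_{J_1}=DD'$, where the columns of $D$ are the returns divided by the square root of their number. Decompose

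$$D=bD_F+\gamma cD_g+D_\xi .$$

Second moments give $\|D_F\|_F=O_p(n^{-1/2})$ and $\|PD_\xi\|_F=O_p(1)$. By Chebyshev's inequality, $D_gD_g'$ is well conditioned.

Latała (2005) shows that a matrix with independent centered entries $a_{ij}$ has expected operator norm at most a universal constant times

$$\max_i\Big(\sum_j\mathbb Ea_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb Ea_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb Ea_{ij}^4\Big)^{1/4}.$$

Hence $\|D_\xi\|=O_p(1+\sqrt{p/n})$, and $\|D-\gamma cD_g\|=O_p(\gamma\sqrt p\,d)$. The $K'$ leading singular values of $D$ are thus of exact order $\gamma\sqrt p$.

The singular value decomposition now gives $\hat c=D\Gamma$ with $\|\Gamma\|=O_p(1/\gamma)$. Therefore $\hat c=bT_{12}+cT_{22}+N_2$, where $T_{12}=D_F\Gamma=o_p(1)$, $T_{22}=\gamma D_g\Gamma=O_p(1)$, and $N_2=D_\xi\Gamma$ satisfies

$$\|N_2\|^2/p=O_p(d^2),\qquad\|PN_2\|=O_p(1/\gamma). \tag{10}$$

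As in Step 1, $T_{22}'T_{22}=I_{K'}+o_p(1)$.

*Step 3: $\mathcal W$ contains good portfolios.* We claim that, with probability tending to one, there is a matrix $w^o$ with columns in $\mathcal W$ such that

$$b'w^o=I_K,\qquad\|w^o\|_*^2=O_p(q). \tag{11}$$

By passing to subsequences, we may assume that $\gamma^2/q$ is either bounded or divergent. If it is bounded, take $w^o=\hat b(b'\hat b)^{-1}$. Then $\|w^o\|_*^2=O_p(1/p+\gamma^2+1/n)=O_p(q)$.

Suppose that $\gamma^2/q\to\infty$. The minimum in (2) is then eventually attained by its second argument. It follows that $n\gamma^2\to\infty$ and $p\theta^2\gamma^2\to\infty$. In particular, Step 2 applies, and the block matrix $T=(T_{ij})$ satisfies $T'T=I+o_p(1)$.

Put $W=(\hat b,\hat c)T^{-1}=\Lambda+N$. By (9), (10) and $1/(p\gamma^2)=o(\theta^2)$,

$$\frac{\|N\|^2}p=O_p\Big(\theta^2+\frac1{\sqrt n}+\frac1{n\gamma^2}\Big),\qquad\|PN\|=o_p(\theta\sqrt p).$$

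The smallest eigenvalue of $\Lambda'\Lambda/p$ is $1-\|b'c/p\|\ge\theta^2/2$. With probability tending to one, $PW=\Lambda+PN$ therefore has smallest singular value at least $\theta\sqrt p/2$. It then maps $\mathbb R^{K+K'}$ onto the range of $P$.

The exact hedge

$$w^*=\Lambda(\Lambda'\Lambda)^{-1}(I_K,0)' \tag{12}$$

satisfies $b'w^*=I_K$, $c'w^*=0$ and $\|w^*\|^2\le2/(p\theta^2)$. Solve $PWZ=w^*$, which gives $\|Z\|\le3/(p\theta^2)$, and set

$$w^o=WZ=w^*+(I-P)NZ.$$

Then $b'w^o=I_K$ and $c'w^o=0$. Also $\|w^o\|^2\lesssim1/(p\theta^2)+\|N\|^2/(p^2\theta^4)=O_p(q)$. This proves (11).

*Step 4: program (4) finds such portfolios.* Condition on $J_1$. The matrix $B=V_{J_2}b'\hat b/p$ is well conditioned. Apply Lemma A.1 to $y'X$ and the coordinates of $\hat b'X/p$, with $y$ running through a basis of $\mathcal W$ that is orthonormal for $|b'y|^2+\|y\|_*^2$. Since $|y'\Sigma^\varepsilon_{J_2}\hat b/p|\lesssim|y|/\sqrt p$, linearity gives

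$$|y'\beta-y'bB|\le o_p(1)\,\big(|b'y|+\|y\|_*\big)\quad\text{uniformly over }y\in\mathcal W. \tag{13}$$

Because $q\le3$, (11) and (13) imply $w^{o\prime}\beta=B+o_p(1)$. So $w^o(\beta'w^o)^{-1}$ is feasible in (4). By Lemma A.2, with probability tending to one,

$$\|w\|_*^2\lesssim\operatorname{tr}(w'\hat\Omega_{J_2}w)=O_p(q).$$

Thus $\hat q_1=O_p(q)$. The trace is $O_p(1)$, and it is at most $\hat q_1$ unless $\hat q_1=1$. Hence $\|w\|_*^2/\hat q_1=O_p(1)$.

Finally, (13) and the constraint give $\|I_K-w'bB\|\le o_p(1)(\|w'b\|+1)$. Therefore $w'b=B^{-1}+o_p(1)$, which is well conditioned. ∎

### A.3 Proof of Lemma 3.1

*First claim.* Condition on the segments that produced $w_a$. They are disjoint from $H_a$. Drop the index $a$, put $z=\hat b/p$, and let $\Pi=b'z$, which is well conditioned. Each row of $z$ has norm at most $p^{-1/2}\le n^{-1/4}$. Lemma A.1 gives

$$S_{ii}=b_i'V_Hb_i+\Sigma^\varepsilon_{H,ii}+r_i,\qquad z'S_{\cdot i}=\Pi'V_Hb_i+\tilde r_i,\qquad z'Sz=\Pi'V_H\Pi+O_p(n^{-1/4}),$$

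where $r_i$ and $\tilde r_i$ have conditional $L^2$ norms $\lesssim n^{-1/4}$, uniformly in $i$.

We have $V_H\Pi(\Pi'V_H\Pi)^{-1}\Pi'V_H=V_H$ and $|b_i|\le\kappa$. Substitution in (5) yields

$$|\hat\Sigma^\varepsilon_{ii}-\Sigma^\varepsilon_{H,ii}|\le O_p(1)\big(n^{-1/4}+|r_i|+|\tilde r_i|+|\tilde r_i|^2\big),$$

with an $O_p(1)$ factor that does not depend on $i$. Multiply by the squared norm of the $i$th row of $w$ and sum over $i$. The weighted sum of the terms in parentheses has conditional mean $\lesssim\|w\|_F^2n^{-1/4}=O_p(qn^{-1/4})$.

*Second claim.* Under the same conditioning, Lemma A.1 bounds the $L^2$ norm of each entry of

$$w'[X,X]_{H,R}\,w-AV_HA'-w'\Sigma_H^\varepsilon w$$

by a constant times

$$R^{-1/2}\big(\|A\|+\|w\|+R\|w\|_*/\sqrt n\big)^2.$$

Since $R/\sqrt n\le\hat q_a^{-1/2}$, the term in parentheses is $O_p(1)$ by Lemma 2.1. Also $R^{-1/2}\asymp(\hat q_a/n)^{1/4}=O_p(\rho)$. Combine this with the first claim and $qn^{-1/4}\lesssim\rho$.

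*Third claim.* Condition on $J_1,J_2,J_4,J_5$. Put $z=\hat b_1/p$ and $\hat\rho=(\hat q/n)^{1/4}=O_p(\rho)$. Since $\max(1/n,1/p)\le\hat q\le1$, we have

$$L\asymp\sqrt{n\hat q}\le\sqrt n\le p.$$

Write $v_s=bB_s+e_s$, where $B_s=[F,z'X]_{J_{3s},L}$ and $e_s=[U,z'X]_{J_{3s},L}$. Lemma A.1 gives $B_s=O_p(1)$. For any $y$ determined by segments other than $J_{3s}$, it also gives

$$\|y'e_s\|_{L^2}\lesssim\frac{|y|}{\sqrt p}+\frac{|y|}{\sqrt L}+\gamma|c'y|\sqrt{\frac Ln}\lesssim\hat\rho\,\Big(\frac{|y|}{\sqrt{\hat q}}+\gamma|c'y|\Big). \tag{14}$$

We use (14) three times.

- For the columns of $w_a$, it gives $w_a'e_s=O_p(\rho)$. Hence $w_a'v_s=A_aB_s+O_p(\rho)$.
- For coordinate vectors, its right side is bounded, because $\hat\rho\le\sqrt{\hat q}$ and $\gamma|c_i|\le\kappa$. Hence $\|v_s\|_F=O_p(\sqrt p)$.
- For $|y|=O_p(p^{-1/2})$, its right side is $O_p(\rho)$. This covers the columns of $b/p$ and, when $s=2$, those of $v_1/p$.

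It follows that

$$v_2'v_1/p=B_2'B_1+B_2'\,b'e_1/p+e_2'v_1/p=B_2'B_1+O_p(\rho).$$

It remains to bound $B_s^{-1}$. By Lemma A.1, $[F,z'U]_{J_{3s},L}=O_p((pL)^{-1/2}+\sqrt{L/n})=o_p(1)$. Thus

$$B_s=[F,F]_{J_{3s},L}\,b'z+o_p(1).$$

It suffices to show that $[F,F]_{J_{3s},L}^{-1}$ is bounded in probability, uniformly over nonrandom $L\ge2K+2$.

Fix $\alpha>0$. Since $V_{J_{3s}}\succeq I_K/(7\kappa)$, Lemma A.1 provides an $L_1$ such that the inverse has norm at most $14\kappa$ with probability at least $1-\alpha$ whenever $L\ge L_1$.

Now fix one of the finitely many $L<L_1$. The determinant of $[F,F]_{J_{3s},L}$ is a polynomial in the vectors $\Phi_r=\bar F_{r+1}-\bar F_r$, $1\le r<L$, with coefficients that depend only on $L$ and $K$. This polynomial is not identically zero. Indeed, the matrix equals $I_K$ when $\Phi_{2k}$ is the $k$th coordinate vector for $k\le K$ and all other $\Phi_r$ vanish.

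As $n\to\infty$, the functions $\phi_r$ converge in $L^2$ to linearly independent tent functions. By Assumption 1, the Gaussian vector $(\Phi_r)$ therefore has a covariance matrix bounded above and below. It is tight and has a uniformly bounded density. The zero set of a nonzero polynomial has Lebesgue measure zero. So the determinant is bounded away from zero with probability at least $1-\alpha$, and the inverse is bounded in probability. ∎

### A.4 Proofs of the upper bounds

*Theorem 3.1.* Insert Lemmas 2.1 and 3.1 in (8) and use $V_{H_1}+V_{H_2}=V$:

$$\hat M=\sum_{a=1}^2(A_aB_1)^{-1}A_aV_{H_a}A_a'(B_2'A_a')^{-1}B_2'B_1+O_p(\rho)=B_1^{-1}VB_1+O_p(\rho).$$

So $\hat M$ is similar to $V+\mathcal E$, with $\|\mathcal E\|=O_p(\rho)$.

Because $V$ is symmetric, the eigenvalues of $V+t\mathcal E$, $0\le t\le1$, lie in the union of the discs of radius $\|\mathcal E\|$ centered at the $\lambda_k$. By continuity in $t$, each connected component of this union contains as many eigenvalues of $V+\mathcal E$ as of $V$. Different components have disjoint projections on the real line. Hence

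$$\max_k|\hat\lambda_k-\lambda_k|\le2K\|\mathcal E\|=O_p(\rho).$$

This holds along every admissible sequence of models with nonrandom volatilities, which is equivalent to the stated uniform bound for such models. Integrating over the volatility paths completes the proof. ∎

*Theorem 3.3, upper bound.* Take $w=b/p$ if $\gamma^2\le1/(p\theta^2)$, and take $w=w^*$ from (12) otherwise. Then $w'b=I_K$ and $\|w\|_*^2\lesssim q_0$. Compute (5) and (6) over the whole day, with $b$ in place of $\hat b_a$ and $\min(1,q_0)$ in place of $\hat q_a$. The first two parts of A.3 give $Q=V+O_p(\rho_0)$. Weyl's inequality finishes the proof. ∎

### A.5 Proofs of the lower bounds

We use the standard reduction to testing (Tsybakov, 2009, Chapter 2). Suppose that two priors each give probability $1-o(1)$ to models in $\mathcal P(\gamma,\theta)$, with values of $\lambda_k$ in two respective sets at distance at least $\delta$. Suppose also that the two marginal laws of the data are within $1/4$ in total variation. Then every estimator errs by at least $\delta/2$, with probability at least $3/8-o(1)$, in some model of the class.

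*A Gaussian submodel.* Take $X_0^*=0$, $\sigma_{\varepsilon it}=1$, and standard normal $g_j$ and $\eta_{ij}$. Let the factors be independent Brownian motions. Factor $l\ne k$ has variance $2-l/K$. Under the two hypotheses, factor $k$ has variance

$$\tau_0=2-k/K\qquad\text{or}\qquad\tau_1=(1+\delta)^2\tau_0 .$$

In every case below $\delta\to0$, so the order of the variances is the same under both hypotheses for large $n$.

The vectors $u_l$ with entries $\sqrt2\cos(\pi l(i-\frac12)/p)$, $1\le l\le K+K'$, are orthogonal and have squared length $p$. Assign $u_3,\dots,u_{K+K'}$ as loadings to all factors except the $k$th price factor and the first noise factor. These two receive loadings $b^\circ$ and $c^\circ$ orthogonal to $u_3,\dots,u_{K+K'}$. The projection of the data on $u_3,\dots,u_{K+K'}$ is independent of the rest and has the same law under both hypotheses, so we discard it.

The matrix $(\min(j,j')/n)_{j,j'\le n}$ has eigenvalues

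$$\mu_j=\Big(4n\sin^2\frac{(2j-1)\pi}{2(2n+1)}\Big)^{-1}\le\frac{3n}{j^2}.$$

Rotating time to its eigenbasis turns the remaining data into

$$Y_j=b^\circ f_j+c^\circ G_j+\sqrt{1+\mu_j}\,Z_j,\qquad j=1,\dots,n. \tag{15}$$

Here $f_j\sim N(0,\tau\mu_j)$, $G_j\sim N(0,\gamma^2)$ and the standard normal vectors $Z_j$ are all independent.

*Known loadings.* Take $c^\circ=u_1$ and $b^\circ=\sqrt{1-\theta^2}\,u_1+\theta u_2$. Both models belong to $\mathcal P(\gamma,\theta)$ when $\kappa$ is large enough. The covariance matrix of $Y_j$ is $\tau\mu_jb^\circ b^{\circ\prime}+C_j$, with $C_j\succeq I+\gamma^2u_1u_1'$. Thus

$$s_j:=\mu_j\,b^{\circ\prime}C_j^{-1}b^\circ\le\mu_j\bar s,\qquad\bar s=p\theta^2+\frac p{1+p\gamma^2}.$$

After whitening by $C_j$, the hypotheses differ in one coordinate only, whose variance is $1+\tau s_j$. The total Kullback–Leibler divergence is therefore

$$\mathrm{KL}\lesssim\delta^2\sum_{j\le n}\min(1,s_j)^2\lesssim\delta^2\min\big(n,\sqrt{n\bar s}\big).$$

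Now $2/\bar s\ge\min\{1/(p\theta^2),\,1/p+\gamma^2\}$. The right side is at least $1/p$ and at least $\min\{\gamma^2,1/(p\theta^2)\}$. Hence $q_0\le1/n+4/\bar s$, and $\mathrm{KL}\lesssim\delta^2/\rho_0^2$.

Take $\delta$ to be a small multiple of $\rho_0$ and apply Pinsker's inequality. This proves the lower bound in Theorem 3.3.

*Unknown loadings: reduction to two cases.* Let

$$\epsilon^2=\max\Big\{\frac1{\sqrt n},\frac1{n\gamma^2}\Big\},\qquad q_1=\min\Big\{\gamma^2,\frac{\epsilon^2}{p\theta^4}\Big\}.$$

Then $q\le q_0+2q_1$. If $q_1\le4q_0$, the preceding bound already proves Theorem 3.2. Assume therefore that $q_1>4q_0$. Then $q\asymp q_1$, and

$$\gamma^2\ge q_1>\frac4n,\qquad0<\theta^2<\frac{\epsilon^2}4\le\frac14,\qquad p\theta^4<n\epsilon^2. \tag{16}$$

The middle statement holds because $q_1>4\min\{\gamma^2,1/(p\theta^2)\}$, which together with $q_1\le\gamma^2$ forces $q_1>4/(p\theta^2)$.

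Let $\zeta$ be a standard normal vector in the orthogonal complement of $u_1,u_3,\dots,u_{K+K'}$, independent of everything else. We use the same random loadings under both hypotheses:

- Case I, if $\epsilon^2=n^{-1/2}$: $\ b^\circ=u_1+2\theta\zeta$ and $c^\circ=u_1$.
- Case II, otherwise: $\ b^\circ=u_1$ and $c^\circ=u_1+2\theta\zeta$.

*The priors concentrate on the class.* Put $\chi=1+4\theta^2|\zeta|^2/p$. To meet the normalization in Assumption 3, divide the random loading vector by $\sqrt\chi$ and multiply its factor by $\sqrt\chi$. This leaves the data unchanged.

With probability tending to one, $1+2\theta^2\le\chi\le3$. On that event the volatility and moment bounds hold, and $\|b'c/p\|^2=1/\chi\le1-\theta^2$.

In Case I, (16) gives $p\theta^4<\sqrt n<\theta^{-2}$, so $\theta<p^{-1/6}$. In Case II it gives $p\theta^4\gamma^2<1$, so $\gamma\theta<p^{-1/4}$. Since $\max_i|\zeta_i|=O_p(\sqrt{\log p})$, the row bound in Assumption 3 holds with probability tending to one in both cases.

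Let $\delta=c_1\rho$ for a small constant $c_1$. In Case II the target is $\tau$, and $\tau_1-\tau_0\ge2\delta$. In Case I the target is $\chi\tau$, where $\chi\to1$ in probability and

$$\chi-\mathbb E\chi=O_p(\theta^2/\sqrt p)=o_p(n^{-1/2})=o_p(\delta).$$

In both cases the targets concentrate on two sets at distance at least $\delta$.

*The law of the data given the factors.* Condition on $(f,G)$ and integrate out $\zeta$. The coordinate of (15) along $u_1$ depends on $(f,G)$ only through $f+G$. Each remaining coordinate, divided by $\sqrt{1+\mu_j}$ and read as a vector indexed by $j$, has law

$$N(0,\ I_n+4\theta^2hh'),\qquad h_j=\begin{cases}f_j/\sqrt{1+\mu_j}&\text{in Case I},\\ G_j/\sqrt{1+\mu_j}&\text{in Case II}.\end{cases} \tag{17}$$

There are fewer than $p$ such vectors. They are independent of each other and of the coordinate along $u_1$. Denote the resulting conditional law of the data by $\mathbb P_{f,G}$. It does not depend on the hypothesis.

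In Case I, $\mathbb E|h|^2\lesssim\sum_j\min(1,\mu_j)\lesssim\sqrt n$. In Case II, $\mathbb E|h|^2\le n\gamma^2$. So $\mathbb E|h|^2\lesssim\epsilon^{-2}$ in both cases.

*The coupling.* Let $R=\lceil\sqrt{n/q_1}\,\rceil$, which is at most $n$ by (16). Draw $(f,G)$ under hypothesis 0 and define

$$f_j^\dagger=f_j+\delta f_j1_{\{j>R\}},\qquad G_j^\dagger=G_j-\delta f_j1_{\{j>R\}}.$$

Then $f^\dagger+G^\dagger=f+G$. Let $\mathbb P_0$ and $\mathbb P_1$ be the marginal laws of the data under the two hypotheses, and put $\mathbb P^\dagger=\mathbb E\,\mathbb P_{f^\dagger,G^\dagger}$.

We first compare $\mathbb P^\dagger$ with $\mathbb P_1$ through the laws of the factors. For $j\le R$, only the variance of $f_j^\dagger$ differs from hypothesis 1, which contributes $O(\delta^2)$ to the divergence. For $j>R$, $f_j^\dagger$ has the required law. Given $f_j^\dagger$, the variable $G_j^\dagger$ is $N(-\delta f_j,\gamma^2)$ in place of $N(0,\gamma^2)$. Since $\sum_{j>R}\mu_j\le3n/R$ and $\gamma^2\ge q_1$,

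$$\mathrm{KL}(\mathbb P^\dagger\,\|\,\mathbb P_1)\lesssim\delta^2\Big(R+\frac n{R\gamma^2}\Big)\lesssim\delta^2\sqrt{n/q_1}\lesssim c_1^2. \tag{18}$$

We next compare $\mathbb P_0$ with $\mathbb P^\dagger$ through the conditional laws. The coordinate along $u_1$ has the same law under $\mathbb P_{f,G}$ and $\mathbb P_{f^\dagger,G^\dagger}$. For covariance matrices $C,\tilde C\succeq I$, the two divergences between $N(0,C)$ and $N(0,\tilde C)$ sum to

$$\tfrac12\operatorname{tr}\big\{C^{-1}(\tilde C-C)\tilde C^{-1}(\tilde C-C)\big\}\le\tfrac12\|\tilde C-C\|_F^2 .$$

Define $h^\dagger$ from $(f^\dagger,G^\dagger)$ as in (17). Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P_{f,G},\mathbb P_{f^\dagger,G^\dagger})\lesssim\sqrt p\,\theta^2\,\|hh'-h^\dagger h^{\dagger\prime}\|_F\le\sqrt p\,\theta^2\,(|h|+|h^\dagger|)\,|h-h^\dagger|.$$

In both cases,

$$\mathbb E|h-h^\dagger|^2\lesssim\delta^2n/R\lesssim q_1\le1\le\epsilon^{-2}.$$

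In particular, $\mathbb E|h^\dagger|^2\lesssim\epsilon^{-2}$. By convexity of total variation, the Cauchy–Schwarz inequality and $p\theta^4/\epsilon^2\le1/q_1$,

$$\mathrm{TV}(\mathbb P_0,\mathbb P^\dagger)^2\lesssim\frac{p\theta^4}{\epsilon^2}\cdot\frac{\delta^2n}R\le\frac{\delta^2n}{q_1R}\lesssim c_1^2. \tag{19}$$

Together, (18) and (19) give $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\lesssim c_1$. Choose $c_1$ so that this is at most $1/4$. All the $o(1)$ terms above are uniform over $p\ge\sqrt n$, $\gamma$ and $\theta$. The testing reduction therefore proves Theorem 3.2. ∎
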